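\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Fixed-time Convergence in Continuous-time Optimization, with Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normalized gradient flow can be made to converge in a fixed time by letting its gain accumulate past gradient norms. Chen, Wei and Chen proposed a second-order and a fractional-order design of this kind, and analyzed them with Laplace transforms and three lemmas on zeros of Mittag-Leffler functions. In this paper, both designs are handled at once by one differential inequality and one integration by parts. The Lipschitz condition on the gradient is not needed, and the resulting bound is the exact worst-case convergence time. Three of the four fixed-time bounds were originally printed with incorrect constants, as a scalar quadratic shows. The present result implies the corrected bounds, and it implies the printed ones for every choice of parameters for which they are true.
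\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} continuous time, the gradient method (GM) approaches the minimum point of a smooth function only asymptotically. Control theory offers several ways to do better. Cort\'es \cite{cortes} obtains finite-time convergence by normalizing the gradient, and more general rescalings are studied in \cite{romero}. For these flows the convergence time grows with the initial error. Fixed-time convergence \cite{polyakov} asks for one bound that is valid for all initial points. It is achieved in \cite{garg} by adding two rescaled gradients, in \cite{ozaslan} by rescaling an exponentially stable flow, and in \cite{aal} by a gain that blows up at a prescribed time.

Chen, Wei and Chen \cite{cwc} use a different mechanism, adapted from the reaching laws of \cite{reaching}. Their gain is the output of a first-order or a fractional-order filter driven by a power of the gradient norm. Their main result \cite[Theorems 3--6]{cwc} states that a strongly convex function with a Lipschitz gradient is then minimized in a fixed time, which is bounded in terms of a zero of a damped sinusoid or of a Mittag-Leffler function. The proof turns two differential inequalities into equations with two slack functions, solves the system by the Laplace transform, and controls the signs of two convolution kernels. This is done separately for each design, and the fractional case rests on three lemmas about the existence and ordering of Mittag-Leffler zeros. It is the only proof known to us. (A fractional design is also the subject of the later letter \cite{cww}, which we have not been able to consult.)

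The purpose of this paper is to give a shorter proof. Both filters have a nonnegative impulse response, so they preserve inequalities, and the gain can be eliminated before anything is solved. One scalar inequality remains, and one integration by parts finishes the argument. The tools are classical. Lyapunov functions built from the function value and the Polyak--\L ojasiewicz inequality \cite{karimi} are used for rescaled flows in \cite{romero,garg}. The integration by parts is the variation-of-constants formula for Volterra equations \cite[Ch.~3]{gls}, applied as in Sturm's comparison theorem; related positivity and comparison results belong to oscillation theory \cite{philos,bb}. The algorithms and the form of the two comparison functions are due to \cite{cwc,reaching}. Our contribution is the reduction to one inequality, together with the sharp bounds that it yields.

Section \ref{sec2} fixes the setting. Section \ref{sec3} derives the differential inequality, which already gives finite-time convergence. Section \ref{sec4} proves the fixed-time theorem, specializes it to the two designs, and compares it with the statements of \cite{cwc}. Section \ref{sec5} concludes.

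\textbf{Notations:} We write $(u*v)(t)=\int_0^t u(t-s)v(s)\,{\rm d}s$. On locally integrable functions this product is commutative and associative. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $a>0$, $p_a(t)=t^{a-1}/\Gamma(a)$.

\section{Preliminaries}\label{sec2}
\begin{definition}
Let $0<\mu\le L$. A differentiable function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex if the left inequality in
\[
\mu\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\|x-y\|^2
\]
holds for all $x,y$. It has an $L$-continuous gradient if the right one does. The class of functions with both properties is denoted by $\mathcal F_{\mu,L}$.
\end{definition}

The fixed-time theorems of \cite{cwc} assume $f\in\mathcal F_{\mu,L}$. We assume only that $f$ is $\mu$-strongly convex. Such an $f$ is $C^1$, like every differentiable convex function, and integration along a segment gives
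\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\mu}{2}\|y-x\|^2 .
\]
Hence $f$ has a unique minimum point $x^*$, with value $f^*$. Applying the inequality at $x^*$, and also minimizing both sides over $y$, we get
\begin{equation}\label{pl}
\mu^2\|x-x^*\|^2\le 2\mu\,(f(x)-f^*)\le\|\nabla f(x)\|^2 .
\end{equation}

The power functions satisfy $\dot p_{a+1}=p_a$ and, by the beta integral, $p_a*p_b=p_{a+b}$. The Caputo derivative of order $0<\beta<1$ and the Mittag-Leffler function are \cite{podlubny}
\[
\mathscr D^\beta\theta=p_{1-\beta}*\dot\theta,\qquad
E_{a,1}(z)=\sum_{j=0}^\infty\frac{z^j}{\Gamma(aj+1)} .
\]
In particular, $p_\beta*\mathscr D^\beta\theta=\theta-\theta(0)$.

Every algorithm below has the form
\begin{equation}\label{gm}
\dot x=-\theta\,\frac{\nabla f(x)}{\|\nabla f(x)\|^{\alpha}},\qquad 0<\alpha\le2,
\end{equation}
where the gain $\theta(t)\ge0$ is constant or is given by (\ref{gain}) below. Thus $f(x(t))$ never increases. Since (\ref{gm}) is singular at $x^*$, we specify what convergence time means.

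\begin{definition}
A trajectory is a solution $x:[0,\tau)\to\mathbb R^n\setminus\{x^*\}$ that cannot be continued in $\mathbb R^n\setminus\{x^*\}$. Its convergence time is $\tau\in(0,\infty]$.
\end{definition}

The name is justified by the standard continuation theorem \cite[Ch.~12]{gls}: if $A$ is locally integrable and $G$ is continuous on an open set $\Omega\ni y_0$, then $y=y_0+A*G(y)$ has a noncontinuable solution in $\Omega$, and no such solution with a bounded interval of existence stays in a compact subset of $\Omega$. Apply this to $y=(x,\theta)$, noting that on a bounded interval $\theta$ is bounded whenever $x$ is. If $\tau<\infty$, then $x$ cannot stay in a compact set $\{c\le f\le f(x(0))\}$ with $c>f^*$. So $f(x(t))\downarrow f^*$, and $x(t)\to x^*$ as $t\uparrow\tau$ by (\ref{pl}). With the usual convention $\dot x=0$ at $x^*$, the state then remains at $x^*$, because $f$ cannot increase.

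\section{Analysis of finite-time GM}\label{sec3}
Along a trajectory, define
\[
V(t)=\big[2\mu\,(f(x(t))-f^*)\big]^{\alpha/2}.
\]
This function is positive and $C^1$ on $[0,\tau)$. Let $q(x)=\frac{\mu}{2}\|x\|^2$, which belongs to $\mathcal F_{\mu,L}$ for every $L\ge\mu$.

\begin{theorem}\label{thm1}
If $f$ is $\mu$-strongly convex, then along (\ref{gm})
\begin{equation}\label{basic}
V\le\|\nabla f(x)\|^\alpha,\qquad \dot V\le-\alpha\mu\theta,
\end{equation}
with equalities for $f=q$. In particular, a constant gain $\theta\equiv\rho>0$ gives $\tau\le V(0)/(\alpha\rho\mu)$.
\end{theorem}
\begin{proof}
The first inequality is (\ref{pl}). Since $\frac{\rm d}{{\rm d}t}f(x)=-\theta\|\nabla f(x)\|^{2-\alpha}$, the chain rule and (\ref{pl}) give
\[
\dot V=-\alpha\mu\theta\left[\frac{\|\nabla f(x)\|^2}{2\mu\,(f(x)-f^*)}\right]^{1-\alpha/2}\le-\alpha\mu\theta .
\]
For $f=q$, equality holds in (\ref{pl}). For $\theta\equiv\rho$, we have $0<V(t)\le V(0)-\alpha\rho\mu t$ on $[0,\tau)$.
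\end{proof}

\begin{remark}
For $f\in\mathcal F_{\mu,L}$ and $r=\|x(0)-x^*\|$, one has $f(x(0))-f^*\le Lr^2/2$, so $V(0)\le(\mu L)^{\alpha/2}r^\alpha\le L\mu^{\alpha-1}r^\alpha$. This recovers the bound $Lr^\alpha/(\alpha\rho\mu^{2-\alpha})$ of \cite[Theorem 2]{cwc}.
\end{remark}

\section{Analysis of fixed-time GM}\label{sec4}
Both fixed-time designs of \cite{cwc} are instances of (\ref{gm}) with
\begin{equation}\label{gain}
\theta=\rho\,K*\|\nabla f(x)\|^\alpha,
\end{equation}
where $\rho>0$ and $K\ge0$ is locally integrable on $[0,\infty)$. Put
\[
\kappa=\alpha\rho\mu .
\]

\begin{theorem}\label{thm2}
Let $\phi\in C^1[0,\infty)$ satisfy
\begin{equation}\label{phi}
\dot\phi=-\kappa\,K*\phi,\qquad\phi(0)=1,
\end{equation}
and let $T$ be its first zero, with $T=\infty$ if there is none. For every $\mu$-strongly convex $f$, every trajectory of (\ref{gm}), (\ref{gain}) has $\tau\le T$. For $f=q$, every trajectory has $\tau=T$.
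\end{theorem}
\begin{proof}
Since $K\ge0$, (\ref{basic}) and (\ref{gain}) give
\begin{equation}\label{ineq}
\dot V\le-\alpha\mu\theta\le-\kappa\,K*V .
\end{equation}
For $t<\tau$, integrate $\frac{\rm d}{{\rm d}s}[\phi(t-s)V(s)]$ over $[0,t]$ and use (\ref{phi}):
\begin{equation}\label{id}
V-V(0)\phi=\phi*\dot V-\dot\phi*V=\phi*(\dot V+\kappa\,K*V).
\end{equation}
Suppose $T<\tau$. At $t=T$ the left side is $V(T)>0$. The right side is at most zero, by (\ref{ineq}) and because $\phi\ge0$ on $[0,T]$. This contradiction proves $\tau\le T$.

For $f=q$, equality holds in (\ref{ineq}), so $V=V(0)\phi$ on $[0,\tau)$. If $\tau<\infty$, then $V(t)\to0$ as $t\uparrow\tau$, so $\phi(\tau)=0$. Hence $\tau\ge T$.
\end{proof}

\begin{remark}\label{re2}
Three observations describe the scope of Theorem \ref{thm2}.
\begin{itemize}
\item Since $q\in\mathcal F_{\mu,L}$, the number $T$ is the largest convergence time over $\mathcal F_{\mu,L}$, whatever $L\ge\mu$ is. So \emph{every} true fixed-time bound for this algorithm on $\mathcal F_{\mu,L}$ follows from Theorem \ref{thm2}. Requiring $\mu$ and $L$ to be the best constants of $f$ changes nothing: take $\frac12(\mu x_1^2+Lx_2^2)$ and start on the $x_1$-axis.
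\item Below, $\theta(0)=0$ as in \cite{cwc}. A positive $\theta(0)$ adds a bounded nonnegative term to (\ref{gain}), so (\ref{ineq}) and the bound $\tau\le T$ persist.
\item Convexity can be dropped. Suppose only that $f$ is $C^1$, has a finite infimum $f^*$, and satisfies the right inequality in (\ref{pl}). For trajectories in $\{f>f^*\}$, the proof of $\tau\le T$ is unchanged. Moreover,
\[
\tfrac{\rm d}{{\rm d}t}\sqrt{2\mu\,(f(x)-f^*)}\le-\mu\|\dot x\|,
\]
so the trajectory has finite length and hence a limit (this is \L ojasiewicz's length argument; see \cite{karimi}). If $\tau<\infty$, the limit is a minimum point by the continuation theorem.
\end{itemize}
\end{remark}

It remains to write down $\phi$ for each design.

\subsection{Second-order design}
The first design couples (\ref{gm}) with
\begin{equation}\label{second}
\dot\theta=-\lambda\theta+\rho\|\nabla f(x)\|^\alpha,\qquad\theta(0)=0,\quad\lambda\ge0 .
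\end{equation}

\begin{theorem}\label{thm3}
Let $f$ be $\mu$-strongly convex and $\lambda^2<4\kappa$, and put $\omega=\sqrt{\kappa-\lambda^2/4}$. From every initial point, algorithm (\ref{gm}), (\ref{second}) reaches $x^*$ no later than
\begin{equation}\label{T2}
T=\frac1\omega\left(\frac\pi2+\arctan\frac{\lambda}{2\omega}\right)<\frac\pi\omega ,
\end{equation}
and exactly at $T$ for $f=q$. If instead $\lambda^2\ge4\kappa$, then $\tau=\infty$ for $f=q$.
\end{theorem}
\begin{proof}
Equation (\ref{second}) is (\ref{gain}) with $K(t)={\rm e}^{-\lambda t}$. For this kernel, (\ref{phi}) is equivalent to $\ddot\phi+\lambda\dot\phi+\kappa\phi=0$ with $\phi(0)=1$ and $\dot\phi(0)=0$. If $\lambda^2<4\kappa$, then
\[
\phi(t)={\rm e}^{-\lambda t/2}\left(\cos\omega t+\frac{\lambda}{2\omega}\sin\omega t\right),
\]
whose first zero is (\ref{T2}). Otherwise the characteristic roots are $-a,-b$ with $a,b>0$, and $\phi={\rm e}^{-at}+a\,{\rm e}^{-at}*{\rm e}^{-bt}$ is positive. Apply Theorem \ref{thm2}.
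\end{proof}

\begin{remark}\label{re3}
Theorems 3 and 4 of \cite{cwc} give bounds of the form $\pi/\sqrt{c-\lambda^2/4}$, with $c$ as in Table \ref{tab1}. The constant supported by their argument is $\kappa_L=\alpha\rho\mu^2/L$, under the condition $\lambda^2<4\kappa_L$.
\begin{itemize}
\item For $\alpha=2$, their proof ends with $c=\kappa_L$, but the statement has $2\kappa_L$.
\item For $\alpha<2$, they bound the derivative of $U=\|x-x^*\|^2$ and pass to $U^{\alpha/2}$ with the factor $2/\alpha$ in place of $\alpha/2$. The same factor enters their Theorem 6.
\end{itemize}
Since $\kappa\ge\kappa_L$, Theorem \ref{thm3} implies both corrected statements. By Remark \ref{re2}, it also implies the printed statements for all parameters for which they hold. The next example shows that they do not always hold.
\end{remark}

\begin{table}[!t]
\centering
\caption{Constants in the fixed-time bounds (larger is stronger)}\label{tab1}
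\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
Theorem of \cite{cwc} & Printed & Corrected & Sharp\\\hline
3 ($\alpha=2$) & $4\rho\mu^2/L$ & $2\rho\mu^2/L$ & $2\rho\mu$\\
4 ($\alpha<2$) & $4\rho\mu^2/(\alpha L)$ & $\alpha\rho\mu^2/L$ & $\alpha\rho\mu$\\
5 ($\alpha=2$) & $2\rho\mu^2/L$ & unchanged & $2\rho\mu$\\
6 ($\alpha<2$) & $4\rho\mu^2/(\alpha L)$ & $\alpha\rho\mu^2/L$ & $\alpha\rho\mu$\\\hline
\end{tabular}
\end{table}

\begin{example}
Let $f(x)=x^2/2$ on $\mathbb R$, with $\mu=L=\rho=1$, $\lambda=2$ and $x(0)=1$. The hypotheses of \cite[Theorem 3]{cwc} hold for $\alpha=2$, and those of \cite[Theorem 4]{cwc} hold for $\alpha=1$. Both printed bounds equal $\pi/\sqrt3$. For $\alpha=2$, the solution is
\[
x^2={\rm e}^{-t}(\cos t+\sin t),\qquad\theta={\rm e}^{-t}\sin t,
\]
so $\tau=3\pi/4>\pi/\sqrt3$. For $\alpha=1$, it is $x=(1+t){\rm e}^{-t}$, $\theta=t{\rm e}^{-t}$, and the minimum point is never reached.
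\end{example}

\begin{example}
Take $f(x)=x_1^2+2x_1x_2+4x_2^2$, $\rho=10$ and $\lambda=\alpha=1$, as in \cite[Example 2]{cwc}. The smallest eigenvalue of the Hessian is $\mu=5-\sqrt{13}$, so (\ref{T2}) gives $T\approx0.461$. The estimate given in \cite{cwc} is $1.51$, while the time observed there, in simulations of a slightly regularized flow, is about $0.45$.
\end{example}

\subsection{Fractional-order design}
The second design couples (\ref{gm}) with
\begin{equation}\label{frac}
\mathscr D^\beta\theta=\rho\|\nabla f(x)\|^\alpha,\qquad\theta(0)=0,\quad0<\beta<1 .
\end{equation}
Convolution with $p_\beta$ gives the usual integral form of this equation, which is (\ref{gain}) with $K=p_\beta$.

\begin{theorem}\label{thm4}
The function $\phi(t)=E_{1+\beta,1}(-\kappa t^{1+\beta})$ has a first positive zero $T<\infty$. If $f$ is $\mu$-strongly convex, then from every initial point algorithm (\ref{gm}), (\ref{frac}) reaches $x^*$ no later than $T$, and exactly at $T$ for $f=q$.
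\end{theorem}
\begin{proof}
The series $\phi=\sum_{j\ge0}(-\kappa)^jp_{j(1+\beta)+1}$ and its termwise derivative converge uniformly on bounded intervals. Hence
\[
\dot\phi=\sum_{j\ge1}(-\kappa)^jp_{j(1+\beta)}=-\kappa\,p_\beta*\phi,
\]
which is (\ref{phi}). If $\phi$ were positive on $[0,\infty)$, it would decrease from $1$, and Tonelli's theorem would give
\[
1\ge\int_0^\infty(-\dot\phi)\,{\rm d}t
=\kappa\int_0^\infty p_\beta\,{\rm d}t\int_0^\infty\phi\,{\rm d}t=\infty .
\]
So $T<\infty$, and Theorem \ref{thm2} applies.
\end{proof}

\begin{remark}
Let $z_\beta$ be the first positive zero of $E_{1+\beta,1}(-t^{1+\beta})$. Then $T=z_\beta\,\kappa^{-1/(1+\beta)}$. Theorems 5 and 6 of \cite{cwc} assert $\tau<z_\beta\,c^{-1/(1+\beta)}$, with $c$ as in Table \ref{tab1}.
\begin{itemize}
\item For $c=\kappa_L$, our bound is theirs multiplied by $(\mu/L)^{1/(1+\beta)}\le1$. This proves their Theorem 5 and the corrected form of their Theorem 6. When $L=\mu$, the strict inequality must be read as $\le$, since $q$ attains the bound.
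\item With the printed constant, their Theorem 6 holds on $\mathcal F_{\mu,L}$ exactly when $c<\kappa$, that is, when $L/\mu>4/\alpha^2$.
\end{itemize}
\end{remark}

\begin{example}
For $f(x)=x^2/2$ and $\mu=L=\rho=\alpha=1$, the convergence time is $z_\beta$ from every $x(0)\ne0$. The bound printed in \cite[Theorem 6]{cwc} is $4^{-1/(1+\beta)}z_\beta$, which is less than half of it.
\end{example}

\section{Conclusion}\label{sec5}
The fixed-time convergence of both GMs of \cite{cwc}, for all $0<\alpha\le2$, follows from inequality (\ref{ineq}) and identity (\ref{id}). The proof uses no Laplace transform, no Lipschitz constant and no ordering of Mittag-Leffler zeros, and it identifies the quadratic $q$ as a slowest case. Two questions are left open:
\begin{itemize}
\item which kernel $K$ gives the shortest convergence time under a constraint on the size of the gain;
\item whether summation by parts gives a useful analogue of (\ref{id}) for discretized algorithms.
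\end{itemize}

\end{document}
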